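# The Shell Law of a Saturated Sigmoid Neuron

Claude

*Autonomous unpublished manuscript*

**Exact Uniform Curvature, Empty Slabs and Hidden Flat Directions**

## Abstract

With $n$ standard Gaussian inputs in $\mathbb R^d$, the empirical Hessian of logistic regression resolves its mean at one fixed weight of norm $r$ once $n\gg rd$. We determine what happens at all weights simultaneously. Let $r\to\infty$, with $d\ge2$ growing at any rate or not at all. Over the shell $r/2\le\|w\|\le r$, the extreme eigenvalues of the Hessian relative to its mean are asymptotically the two roots of

$$\lambda-1-\log\lambda=\sqrt{\frac\pi2}\,\frac{(d-1)\,r\log r}{n},$$

provided the right side stays bounded. Uniform relative accuracy $\varepsilon$ therefore has the sharp threshold

$$n\sim\sqrt{\frac\pi2}\,\frac{(d-1)\,r\log r}{\varepsilon-\log(1+\varepsilon)}.$$

We prove the corresponding law for every power of the logistic sensitivity, which settles the shell problem posed by Eriksson.

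When $n/d\to\infty$, the widest empty central slab has half-width asymptotic to $\gamma_*=\sqrt{\pi/2}\,(d-1)\log(n/d)/n$. The strong convexity modulus of the logistic loss on the ball of radius $r$ is then of order $r^{-3}e^{-(1\pm\eta)\gamma_*r}$, simultaneously for all $r\ge1$. For the worst teacher on a given Gaussian design, maximum likelihood passes from nonexistence to consistency at $n\sim\sqrt{\pi/2}\,(d-1)r\log r/\log\log r$, rather than at the familiar order $rd$.

The directions responsible for these losses are hard to find. Those with curvature deficit above $C\sqrt{rd/n}$ form components of diameter at most $8(\log r)^3/r$. No algorithm that is stable under the replacement of one sample can reach them.

**Keywords.** single neuron; logistic regression; weighted sample covariance; Erdős–Rényi law; strong convexity; projection pursuit; overlap gap property.

## 1 Question, result, and claim boundary

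Let $\sigma$ be the logistic function, fix $p>0$, and put $h=(\sigma')^p$. For independent inputs $X_1,\dots,X_n\sim N(0,I_d)$, $d\ge2$, consider

$$\widehat H(w)=\frac1n\sum_{i=1}^n h(w^\top X_i)X_iX_i^\top,\qquad H(w)=\mathbb E\widehat H(w).$$

For $p=1$ this is the Hessian of the empirical logistic loss, whatever the labels. For $p=2$ it is the Gauss–Newton matrix of the squared loss. Eriksson [1] showed that at one fixed weight of norm $r$ the sandwich

$$(1-\varepsilon)H(w)\preceq\widehat H(w)\preceq(1+\varepsilon)H(w)\tag{1}$$

takes order $rd/\varepsilon^2$ samples.

A trained weight depends on the sample, so one wants (1) at all weights. For a dyadic shell, [1, Theorem 8.6] gives a sufficient condition with an extra factor $\log(rd\log n/\varepsilon)$. Section 13 of [1] leaves both a chaining upper bound and a matching lower bound open. We ask how wrong the curvature can be at the worst weight, whether this affects estimation, and whether an algorithm can arrive at such a weight.

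We prove:

1. the exact asymptotics of both extreme relative eigenvalues on a shell, for every $p$ and uniformly in $d$, in closed form for $p=1$ (Theorem 5.1);
2. the sample complexity $r[d\log r+\log(1/\delta)]/\varepsilon^2$, with its leading constant at fixed confidence (Corollary 5.2);
3. the asymptotic width of the widest empty slab, and the strong convexity modulus on every ball (Theorem 6.1);
4. a sharp threshold for maximum likelihood at the worst teacher for a given design (Theorem 7.2); and
5. shattering of the flat directions, and a curvature bound without the factor $\log r$ at the output of every stable algorithm (Theorem 8.3).

All results assume Gaussian inputs. The exact constants are limits as $r\to\infty$ or $n/d\to\infty$. The hardness result covers stable algorithms, including low-degree polynomials. It does not cover all polynomial-time algorithms.

Constants $c,C$ depend only on $p$ unless a subscript says otherwise. We write $\varphi$ for the standard normal density, $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$.

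## 2 One transition layer, one rate function

The profile $h$ is even and decreasing in $|t|$. It satisfies $4^{-p}e^{-p|t|}\le h(t)\le e^{-p|t|}$ and $|h'|\le ph$. Put $m_j=\int t^jh(t)\,dt$. For a unit vector $u$, one has $H(\rho u)=\alpha(\rho)(I-uu^\top)+\beta(\rho)uu^\top$, where [1, Theorem 4.1]

$$\alpha(\rho)=\frac{\varphi(0)}{\rho}\int h(t)e^{-t^2/2\rho^2}dt,\qquad \beta(\rho)=\frac{\varphi(0)}{\rho^3}\int t^2h(t)e^{-t^2/2\rho^2}dt.\tag{2}$$

In particular $L^{-3}H(w)\preceq H(Lw)\preceq H(w)$ for $L\ge1$.

For $r\ge16$ define

$$N=\frac{\varphi(0)n}{r},\qquad s=\frac{(d-1)\log r}{N},\qquad \Delta^\pm=\sup_{r/2\le\|w\|\le r}\ \sup_{z\ne0}\ \pm\left(\frac{z^\top\widehat H(w)z}{z^\top H(w)z}-1\right).\tag{3}$$

Here $N$ is the number of samples per unit of score near the transition hyperplane. The ratio $s$ is the entropy of the sphere per such sample.

Let $\Xi$ be the set of $\xi=(u,b,a,e)$ with $u\in S^{d-1}$, $b\in[1/2,1]$, $e\perp u$ and $m_2a^2+m_0\|e\|^2=1$. Up to the scale of $z$, each pair in (3) has the form $w=bru$, $z=aw+e$. Its quadratic form is the empirical mean of

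$$f_\xi(x)=h(t)(at+y)^2,\qquad t=bru^\top x,\quad y=e^\top x.\tag{4}$$

Write $S_\xi=\sum_i[f_\xi(X_i)-\mathbb Ef_\xi]$. By (2),

$$n\mathbb Ef_\xi=\frac Nb\bigl(1+O(r^{-2})\bigr)\asymp N.\tag{5}$$

The limit is described by two probability densities, the tangential profile $\bar h=h/m_0$ and the radial profile $h^*=t^2h/m_2$. Put $\nu=dt\,\varphi(y)\,dy$ and $F(t,y)=\bar h(t)y^2$. For $\theta<\theta_p:=1/(2\bar h(0))$ set

$$\Psi(\theta)=\int(e^{\theta F}-1-\theta F)\,d\nu=\int_{\mathbb R}\Bigl[(1-2\theta\bar h)^{-1/2}-1-\theta\bar h\Bigr]dt,\tag{6}$$

and set $\Psi=\infty$ otherwise. Define

$$I(\varepsilon)=\sup_\theta\{\theta\varepsilon-\Psi(\theta)\},\qquad \varepsilon_\pm(s)=\inf_{\theta>0}\frac{s+\Psi(\pm\theta)}{\theta}.\tag{7}$$

The function $\Psi$ is smooth and strictly convex on its domain, with $\Psi(0)=\Psi'(0)=0$. The quantity $\theta\Psi'-\Psi$ diverges at both ends of the domain. At $\theta_p$ this holds because (6) diverges there, and at $-\infty$ because $\nu(F>0)=\infty$.

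Hence $\theta\Psi'-\Psi=s$ has one root $\theta_\pm(s)$ of each sign, and

$$\varepsilon_\pm(s)=|\Psi'(\theta_\pm(s))|,\qquad I(\pm\varepsilon_\pm(s))=s.$$

On bounded ranges of $s$, both $|\theta_\pm(s)|$ and $\varepsilon_\pm(s)$ are of order $\sqrt s$. For $\theta>0$ we have $\Psi(\theta)\ge\Psi(-\theta)\ge0$, and $\Psi(\theta)/\theta^2$ increases. Thus for $L\ge1$,

$$\varepsilon_-\le\varepsilon_+,\qquad\varepsilon_\pm(Ls)\le L\varepsilon_\pm(s),\qquad\varepsilon_+(Ls)\ge\sqrt L\,\varepsilon_+(s).\tag{8}$$

Only the tangential profile appears in (6), although the radial eigenvalue is smaller by a factor of order $r^2$. The next two lemmas explain why.

**Lemma 2.1 (the radial profile is flatter).** *For every $y>0$, $\int(h^*-y)_+\le\int(\bar h-y)_+$.*

*Proof.* It suffices to prove, for Borel sets $B$ of finite measure, that

$$\int_Bh^*\le\int_{|t|\le|B|/2}\bar h,\tag{9}$$

and then take $B=\{h^*>y\}$.

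First replace $(\bar h,h^*)$ by $(\varphi,t^2\varphi)$. The left side is largest for a superlevel set $\{t_1\le|t|\le t_2\}$, where $t_1^2\varphi(t_1)=t_2^2\varphi(t_2)=y$. Put $\ell=t_2-t_1$ and

$$J(\ell)=\int_0^\ell\varphi-\int_{t_1}^{t_2}t^2\varphi.$$

Then $J(0)=J(\infty)=0$ and $J'(\ell)=\varphi(\ell)-y$. The parameter $z=\log(t_2/t_1)$ increases with $\ell$. The level equation gives $t_2^2-t_1^2=4z$, so $P:=t_1t_2=2z/\sinh z$ and

$$\log\frac{\varphi(\ell)}y=P-\log P-z\coth z.$$

The $z$-derivative of the right side is $P'+z/\sinh^2z-1/z<0$. Thus $J'$ changes sign only from positive to negative, and $J\ge0$.

Next, $\bar h$ is a Gaussian scale mixture [19]. Indeed its Fourier transform [1, Lemma 7.1] is

$$\frac{|\Gamma(p+ik)|^2}{\Gamma(p)^2}=\prod_{j\ge0}\Bigl(1+\frac{k^2}{(p+j)^2}\Bigr)^{-1}=\mathbb Ee^{-k^2\Omega/2},$$

where $\Omega=\sum_j2E_j/(p+j)^2$ and the $E_j$ are independent standard exponentials. Let $G\sim N(0,1)$ be independent of $\Omega$, and put $\psi(\omega)=\Pr\{\sqrt\omega|G|\le|B|/2\}$. The Gaussian case gives

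$$\int_Bh^*=\frac{\mathbb E[\Omega G^2\mathbf 1\{\sqrt\Omega G\in B\}]}{\mathbb E\Omega}\le\frac{\mathbb E[\Omega\psi(\Omega)]}{\mathbb E\Omega}\le\mathbb E\psi(\Omega),$$

because $\psi$ decreases. This is (9). $\square$

**Lemma 2.2 (tangential forms have the heaviest tails).** *For every $\xi\in\Xi$ and $s'>0$,*

$$\Pr\Bigl\{\pm S_\xi>\frac Nb\,\varepsilon_\pm(s')\Bigr\}\le e^{-Ns'}.\tag{10}$$

*Proof.* The function $k(t)=h(t)(a^2t^2+\|e\|^2)$ is a convex combination of $h^*$ and $\bar h$. By Lemma 2.1, $\int(k-y)_+\le\int(\bar h-y)_+$ for all $y>0$, and so $k\le\bar h(0)$.

Fix $\theta<\theta_p$ and put $v=1-2\theta h(t)\|e\|^2$. Using $e^z\le(1-2z)^{-1/2}$ for $z<1/2$,

$$\mathbb E[e^{\theta f_\xi}\mid t]=v^{-1/2}\exp\bigl(\theta h(t)a^2t^2/v\bigr)\le(1-2\theta k(t))^{-1/2}.$$

The function $\chi(x)=(1-2\theta x)^{-1/2}-1-\theta x$ is convex with $\chi(0)=\chi'(0)=0$. It is therefore a positive mixture of the functions $(x-y)_+$, which gives $\int\chi(k)\le\int\chi(\bar h)=\Psi(\theta)$. The density of $t$ is at most $\varphi(0)/(br)$, so

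$$\log\mathbb Ee^{\theta S_\xi}\le n\,\mathbb E(e^{\theta f_\xi}-1-\theta f_\xi)\le\frac Nb\Psi(\theta).$$

Chernoff's bound and $b\le1$ give (10). $\square$

**Lemma 2.3 (closed logistic rate).** *For $p=1$,*

$$\Psi(\theta)=-2\log(1-\theta/2)-\theta,\qquad I(\varepsilon)=2[\varepsilon-\log(1+\varepsilon)].\tag{11}$$

*Proof.* Here $\bar h(t)=\frac14\operatorname{sech}^2(t/2)$. With $k^2=1-\theta/2$,

$$\Psi(\theta)+\theta=4\int_0^\infty\Bigl[\frac{\cosh x}{\sqrt{\sinh^2x+k^2}}-1\Bigr]dx=4\lim_{x\to\infty}\Bigl[\operatorname{arsinh}\frac{\sinh x}k-x\Bigr]=-4\log k.$$

The supremum in (7) is attained at $\theta=2\varepsilon/(1+\varepsilon)$. $\square$

## 3 Chaining on the shell

Give $\Xi$ the metric $r\|u-u'\|+|b-b'|+|a-a'|+\|e-e'\|$. Only the direction carries the factor $r$, which is why $d-1$ rather than $d$ appears in the law. For $K\ge1$ put

$$Z_\xi=\sum_i\bigl[(f_\xi\wedge K)(X_i)-\mathbb E(f_\xi\wedge K)\bigr].$$

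**Lemma 3.1 (local oscillation).** *Let $T\subset\Xi$ have diameter at most $\zeta\le\zeta_0$, and let $x\ge1$. With probability at least $1-e^{-x}$,*

$$\sup_{\xi,\xi'\in T}|Z_\xi-Z_{\xi'}|\le C_{\zeta_0}\zeta\bigl(\sqrt{N(d+x)}+K(d+x)\bigr).$$

*The same holds with $f_\xi$ replaced by the tent $(1-r|u^\top X|)_+$.*

*Proof.* Constants in this proof may depend on $\zeta_0$. Take $\xi,\xi'$ at distance at most $\zeta$. Let $G_1,G_2,G_3$ be the components of $X$ along unit vectors parallel to $u'-u$, $e'-e$ and $e$, and put $G=1+\sum_j|G_j|$.

Evaluate (4) along the straight segment from $\xi$ to $\xi'$. On it,

$$|\dot t|\le\zeta(2|t|+G),\quad|\dot y|\le\zeta G,\quad|\dot a|\le\zeta,\quad|y|\le CG,\quad2|t|\ge r|u^\top X|-\zeta G.$$

Since $|h'|\le ph$ and $|t|f\le CG\sqrt{fh}\,(1+t^2)$, we obtain

$$|\dot f|\le C\zeta G\,[f+h(t)(1+t^2)^2].$$

The bracket is at most $CK$ where $f\le K$, and at most $CG^2e^{-p|t|/2}$ everywhere. Hence $W=f_\xi\wedge K-f_{\xi'}\wedge K$ satisfies

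$$|W|\le C\zeta G\min\{K,\ e^{CG}e^{-pr|u^\top X|/4}\}.\tag{12}$$

The tent increment also satisfies (12), since it is at most $\zeta G$ and vanishes when $r|u^\top X|>1+\zeta G$.

Given $u^\top X=z$, each $G_j$ is Gaussian with variance at most one and mean of size at most $|z|$. So for fixed $A,c>0$,

$$\mathbb E\bigl[e^{AG}e^{-cr|u^\top X|}\bigr]\le C_A\int e^{3A|z|}\varphi(z)e^{-cr|z|}dz\le\frac{C_{A,c}}r.\tag{13}$$

It follows that $\mathbb E|W|^k\le k!\,(C\zeta^2/r)(C\zeta K)^{k-2}$ for $k\ge2$. By Bernstein's inequality, $|Z_\xi-Z_{\xi'}|\le C\zeta(\sqrt{Nx}+Kx)$ outside probability $2e^{-x}$.

The set $T$ lies in a normed space of dimension $2d+2$. It therefore has $2^{-j}\zeta$-nets of size at most $e^{Cjd}$ for $j\ge1$. Apply the last bound to the links between consecutive nets, with $x+Cjd$ in place of $x$, and sum over $j$. $\square$

**Proposition 3.2 (nonasymptotic shell bound).** *There is a constant $C_1$ with the following property. Let $r\ge16$, $x\ge1$ and*

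$$B=(d-1)\log r+C_1d\log\log r+x.$$

*If $B\le AN$, then with probability at least $1-4e^{-x}$,*

$$\Delta^\pm\le\varepsilon_\pm(B/N)+C_A\Bigl(\frac{d+x}N+\frac{\sqrt{B/N}}{\log r}\Bigr).\tag{14}$$

*Proof.* We first remove large values. Each $f_\xi(X)$ is at most $C_0(1+(v^\top X)^2)$ for a unit vector $v$ depending on $\xi$. Set

$$L=16\log\Bigl(e+\frac n{d+x}\Bigr),\qquad K=C_0(1+L).$$

The function $v\mapsto\sum_i((v^\top X_i)^2-L)_+$ is convex. The unit ball lies in twice the convex hull of a $1/2$-net of the sphere with at most $5^d$ points. For standard normal $G$,

$$\mathbb E\exp[(4G^2-L)_+/16]\le1+\sqrt2e^{-L/16}.$$

Chernoff's bound on the net gives $\sup_\xi\sum_i(f_\xi(X_i)-K)_+\le C(d+x)$ outside probability $e^{-x}$. Jensen's inequality gives the same bound for the mean of each sum. Hence $\sup_\xi|S_\xi-Z_\xi|\le C(d+x)$.

Put $\zeta=(\log r)^{-2}$ and cover $\Xi$ by at most

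$$(Cr/\zeta)^{d-1}(C/\zeta)^{d+2}\le e^{B-x}$$

sets of diameter $\zeta$. Apply (10) with $s'=B/N$ at one point $\xi_0$ of each set. Apply Lemma 3.1 to each set with $B$ in place of $x$. Outside total probability $4e^{-x}$, every $\xi$ satisfies

$$\pm S_\xi\le\frac N{b_0}\varepsilon_\pm(B/N)+C(d+x)+C\zeta\bigl(\sqrt{NB}+KB\bigr).$$

Since $n/(d+x)\le Cr\log r\cdot N/B$, we have $K\le C_A\sqrt{N/B}\,\log r$. The last term is thus at most $C_A\sqrt{NB}/\log r$. Now divide by (5), using $b/b_0\le1+2\zeta$ and $\varepsilon_\pm(B/N)\le C_A\sqrt{B/N}$. $\square$

## 4 Planted layers are invisible

The lower bounds come from one principle. If a distortion of the transition layer has entropy below $s$, then planting it in a random direction does not change the law of the sample. An ordinary Gaussian sample must therefore already contain it.

Let $g\ge0$ be a function on $\mathbb R^2$, and let $U=(u,e)$ be an orthonormal pair in $\mathbb R^d$. Let $P_U$ be the law of $n$ independent points whose density with respect to $N(0,I_d)$ is proportional to $g_U(x)=g(ru^\top x,e^\top x)$. Let $\bar P$ be the average of $P_U$ over uniformly distributed $U$, and let $P$ be the unplanted law.

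**Theorem 4.1 (invisible planting in every dimension).** *Let $r\to\infty$, with $d\ge2$ and $n$ varying so that $s$ stays bounded. Fix $0<\eta<1$ and a bounded integrable function $\omega$. Suppose that $g$, which may vary with $r$, satisfies*

$$g(-t,-y)=g(t,y),\qquad|g-1|\le\sqrt s\,\omega(t),\qquad\int(g\log g-g+1)\,d\nu\le(1-\eta)s.\tag{15}$$

*Then $\|\bar P-P\|_{\rm TV}\to0$.*

*Proof.* Constants may depend on $\omega$ and on the bound for $s$. Put $L_U=dP_U/dP$ and $\bar g=\mathbb Eg_U=1+O(\sqrt s/r)$. Using $\bar g\log\bar g\ge\bar g-1$ and $g\log^2g\le(g-1)^2$,

$$\mathbb E_{P_U}\log L_U\le\frac n{\bar g}\,\mathbb E[g_U\log g_U-g_U+1]\le(1-\eta+o(1))Ns,\qquad\operatorname{Var}_{P_U}\log L_U\le CNs.$$

Since $Ns=(d-1)\log r\to\infty$, the event $A_U=\{L_U\le r^{(1-\eta/2)(d-1)}\}$ has $P_U$-probability tending to one.

Let $Q=\int L_U\mathbf 1_{A_U}\,dU$. Then $Q\le d\bar P/dP$ and $\mathbb EQ\to1$. It suffices to show that $\mathbb EQ^2\le1+o(1)$. Let $U,U'$ be independent uniform pairs, and let $\phi$ be the angle between $u$ and $u'$.

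*Close pairs.* The variable $\sin^2\phi$ has law $\mathrm{Beta}(\frac{d-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{d-1}2,1)$. Hence $\Pr\{\sin\phi\le x\}\le x^{d-1}$. Bounding $L_U$ on $A_U$ and using $\mathbb EL_{U'}=1$, the pairs with $\sin\phi\le r^{-1+\eta/4}$ contribute at most $r^{-\eta(d-1)/4}$ to $\mathbb EQ^2$.

*Other pairs.* Put $\Gamma=\operatorname{Cov}(g_U,g_{U'})$, so that $\mathbb EL_UL_{U'}\le\exp(n\Gamma/\bar g^2)$. The joint density of $(u^\top X,u'^\top X)$ is at most $1/(2\pi\sin\phi)$. Therefore

$$\Gamma\le\mathbb E(g_U-1)(g_{U'}-1)\le\frac{Cs}{r^2\sin\phi}\le Cs\,r^{-1-\eta/4}.$$

For nearly orthogonal frames we need more. Let $R=U^\top U'$, a $2\times2$ matrix, and let $g_k$ be the Hermite component of $g_U-1$ of degree $k$. Evenness gives $g_1=0$. If $\|R\|_{\rm op}\le1/3$, Gaussian hypercontractivity [22] gives

$$\Gamma\le\sum_{k\ge2}\|R\|_{\rm op}^k\|g_k\|_2^2\le9\|R\|_{\rm op}^2\sum_k3^{-k}\|g_k\|_2^2\le9\|R\|_{\rm op}^2\|g_U-1\|_{4/3}^2\le Cs\,r^{-3/2}\|R\|_{\rm op}^2.$$

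Use the first bound when $\|R\|_{\rm op}>1/3$ and the second otherwise. Since $ns\le Cdr\log r$, every pair that is not close satisfies

$$n\Gamma/\bar g^2\le\epsilon_r\,d\,\|R\|_F^2,\qquad\epsilon_r=Cr^{-\eta/4}\log r\to0.\tag{16}$$

Each of the four entries of $R$ is distributed as a coordinate $u_1$ of a uniform unit vector, and $\mathbb E(du_1^2)^k\le(2k-1)!!$. By convexity, these pairs contribute at most

$$\mathbb Ee^{4\epsilon_rdu_1^2}\le(1-8\epsilon_r)^{-1/2}=1+o(1).\qquad\square$$

## 5 The exact shell law

**Theorem 5.1 (exact extreme relative eigenvalues).** *Fix $p>0$. Let $r\to\infty$, and let $d\ge2$ and $n$ vary in any way for which $s$ stays bounded. Then*

$$\frac{\Delta^+}{\varepsilon_+(s)}\to1,\qquad\frac{\Delta^-}{\varepsilon_-(s)}\to1$$

*in probability. For $p=1$, the numbers $\lambda_\pm=1\pm\varepsilon_\pm(s)$ are the two roots of*

$$\lambda-1-\log\lambda=\frac s2=\sqrt{\frac\pi2}\,\frac{(d-1)r\log r}n.$$

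*Proof.* Take $x=\sqrt{\log r}$ in Proposition 3.2. Then $B/N=(1+o(1))s$, and the error term in (14) is $o(\sqrt s)$. With (8), this proves the upper bounds.

For the lower bounds, fix $0<\eta<1/2$ and a sign, and put $\theta=\theta_\pm((1-\eta)s)$. This number is of order $\sqrt s$ and stays in a compact subset of $(-\infty,\theta_p)$. Hence a sufficiently large fixed $M$ gives

$$\int_{|y|>M}F|e^{\theta F}-1|\,d\nu\le|\theta|\int_{|y|>M}F^2e^{\max\{\theta,0\}F}\,d\nu\le\eta|\Psi'(\theta)|.$$

Let $g=e^{\theta F}$ on $\{|y|\le M\}$ and $g=1$ elsewhere. Its entropy is at most $\theta\Psi'(\theta)-\Psi(\theta)=(1-\eta)s$. So (15) holds with $\omega$ a fixed multiple of $h$. By (8),

$$\pm\int F(g-1)\,d\nu\ge(1-\eta)|\Psi'(\theta)|\ge(1-\eta)^2\varepsilon_\pm(s).$$

Under $P_U$, the ratio $e^\top\widehat H(ru)e/\alpha(r)$ is an average of independent terms. Its mean is

$$1+\int F(g-1)\,d\nu+O(\sqrt s/r),$$

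and its variance is $O(1/N)=o(s)$. Thus $\Delta^\pm\ge(1-\eta)^3\varepsilon_\pm(s)$ with $P_U$-probability tending to one. This probability does not depend on $U$, and Theorem 4.1 transfers the conclusion to $P$. The last assertion is Lemma 2.3. $\square$

Let $n_*(\varepsilon,\delta)$ be the least $n_0$ such that, for every $n\ge n_0$, the sandwich (1) holds on the whole shell with probability at least $1-\delta$.

**Corollary 5.2 (sharp shell complexity).** *For $r\ge16$, $d\ge2$ and $0<\varepsilon,\delta\le1/2$,*

$$n_*(\varepsilon,\delta)\le C\,\frac{r[d\log r+\log(1/\delta)]}{\varepsilon^2}.\tag{17}$$

*For fixed $\delta$ and $r\to\infty$, uniformly in $d\ge2$ and $0<\varepsilon\le1/2$,*

$$n_*(\varepsilon,\delta)\sim\sqrt{2\pi}\,\frac{(d-1)r\log r}{I(\varepsilon)}.\tag{18}$$

*Proof.* Proposition 3.2 with $x=\log(4/\delta)$ gives (17).

Let $\bar n$ be the right side of (18). If $n\ge(1+\eta)\bar n$, then (8) gives $\varepsilon_\pm(s)\le\varepsilon/\sqrt{1+\eta}$. If $n=\lfloor(1-\eta)\bar n\rfloor$, it gives $\varepsilon_+(s)\ge\varepsilon/\sqrt{1-\eta}$. Theorem 5.1 applies along arbitrary sequences of $(d,\varepsilon,n)$, which gives the stated uniformity. $\square$

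For $d\ge3$, large $r$ and small $\delta$, a single weight already requires $cr\log(1/\delta)/\varepsilon^2$ samples [1, Theorem 8.4]. In that range (17) is therefore sharp in all four parameters. The logarithm of the radius multiplies the dimension, and no logarithm of $d$, $n$ or $1/\varepsilon$ is needed.

## 6 Empty slabs and strong convexity at every radius

Define

$$\gamma=\max_{\|u\|=1}\min_i|u^\top X_i|,\qquad\gamma_*=\sqrt{\frac\pi2}\,\frac{(d-1)\log(n/d)}n,\qquad\mu(r)=\min_{\|w\|\le r}\lambda_{\min}\widehat H(w).$$

Thus $\gamma$ is the largest margin over all labelings of the inputs. For $p=1$, $\mu(r)$ is the strong convexity modulus of the logistic loss on the ball. Since $h$ decreases in $|t|$, the minimum is attained on $\|w\|=r$.

**Theorem 6.1 (widest empty slab and global modulus).** *Let $d\ge2$ and $n/d\to\infty$. Then $\gamma/\gamma_*\to1$ in probability. For each $0<\eta<1$, with probability tending to one, simultaneously for all $r\ge1$,*

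$$C_\eta^{-1}\,r^{-3}e^{-(1+\eta)p\gamma_*r}\le\mu(r)\le C_\eta\,r^{-3}e^{-(1-\eta)p\gamma_*r}.\tag{19}$$

*Proof.* At radius $L/\gamma_*$ with $L$ fixed, the parameter $s$ tends to $2L$. All assertions below hold with probability tending to one.

*A slightly narrower slab is empty.* At radius $(1+\eta)/\gamma_*$, apply Theorem 4.1 to $g=\mathbf 1\{|t|>1\}$, whose entropy is $2$. This gives $\gamma\ge\gamma_*/(1+\eta)$.

*Every slightly wider slab is well conditioned.* Put $\rho=(1-\eta)/\gamma_*$ and

$$\widehat\Sigma(u)=\frac1n\sum_i\mathbf 1\{\rho|u^\top X_i|\le1\}X_iX_i^\top.$$

Let the subscript 1 refer to $p=1$. For $L\ge1$ and $|t|>1$ we have $\sigma'(Lt)\le4e^{1-L}\sigma'(t)$, so

$$\widehat H_1(L\rho u)\preceq\widehat\Sigma(u)+4e^{1-L}\widehat H_1(\rho u).$$

Apply Theorem 5.1 at radii $\rho$ and $L\rho$, and note that $\lambda_-\ge e^{-1-s/2}$. For all $u$,

$$\widehat H_1(\rho u)\preceq CH_1(\rho u),\qquad\widehat H_1(L\rho u)\succeq\tfrac12e^{-1-(1-\eta)L}L^{-3}H_1(\rho u).$$

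A sufficiently large fixed $L$ now gives

$$\widehat\Sigma(u)\succeq c_\eta H_1(\rho u)\quad\text{for all }u.\tag{20}$$

In particular $\gamma\le\gamma_*/(1-\eta)$, which completes the proof of the first claim.

*Large radii.* Let $w=ru$ with $r\ge1/\gamma_*$. Then $h(r/\rho)\widehat\Sigma(u)\preceq\widehat H(w)\preceq\widehat H(u/\gamma_*)$. Combining (2), (20) and Theorem 5.1 at radius $1/\gamma_*$,

$$c_\eta e^{-p\gamma_*r/(1-\eta)}H(w)\preceq\widehat H(w)\preceq C(\gamma_*r)^3H(w).\tag{21}$$

If $u$ is normal to the widest empty slab, then also

$$u^\top\widehat H(ru)u\le4^pe^{-p(r-1/\gamma_*)\gamma}\,u^\top\widehat H(u/\gamma_*)u\le C\gamma_*^3e^{-p\gamma_*r/(1+\eta)}.$$

Absorbing $(\gamma_*r)^3$ into the exponential and renaming $\eta$ proves (19) in this range.

*Small radii.* For a small constant $c_0$, apply (17) with $\varepsilon=1/2$ and $\delta=d/n$ to the $O(\log(n/d))$ dyadic radii between $16$ and $c_0/\gamma_*$. At these radii $\mu(r)\asymp r^{-3}$. The remaining radii follow from the monotonicity of $\mu$ and from $\mu(r)\le h(0)\,n^{-1}\sum_iX_{i1}^2\le C$. $\square$

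For example, take $p=1$ and $n=\kappa r(d-1)$ with $\kappa$ large and fixed. Any single Hessian is then accurate. As $r\to\infty$, the modulus on the ball is nevertheless $r^{-3-\sqrt{\pi/2}/\kappa+o(1)}$, so the population exponent $3$ is wrong for every finite $\kappa$.

## 7 What the law costs

Now draw labels $y_i\in\{\pm1\}$ independently with $\Pr_w\{y_i=1\mid X\}=\sigma(w^\top X_i)$. If the teacher $w$ is fixed before the design, the maximum likelihood estimator exists from $n\asymp rd$ onward [2, 5]. A fixed-design guarantee must instead hold for all teachers on the realized inputs. Its threshold is higher.

**Lemma 7.1 (Gaussian feasibility).** *Let $Y$ be an $n\times(d-1)$ standard Gaussian matrix, independent of $\mathbf c\in\mathbb R^n$. Let $G\sim N(0,I_n)$ be independent of $\mathbf c$. For each $q>0$ there is $c_q>0$ such that, if $\mathbb E\|(G+\mathbf c)_-\|^2\le c_qd$, then with probability at least $1-q$ some $v$ with $\|v\|\le1$ satisfies $\mathbf c+Yv\ge0$ coordinatewise.*

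*Proof.* If no such $v$ exists, convex separation gives a unit vector $b\ge0$ with $\max_{\|v\|=1}b^\top(\mathbf c+Yv)<0$. Let $G'\sim N(0,I_{d-1})$ be independent of everything else. Gordon's min–max inequality [21, Theorem 3] bounds the probability of this event by

$$2\Pr\Bigl\{\min_b\max_v\,[G'^\top v+b^\top(G+\mathbf c)]\le0\Bigr\}\le2\Pr\{\|G'\|\le\|(G+\mathbf c)_-\|\}.$$

For any $\epsilon>0$, the last probability is at most $\Pr\{\chi^2_{d-1}\le\epsilon d\}+c_q/\epsilon$. The first term tends to zero with $\epsilon$, uniformly in $d\ge2$. $\square$

**Theorem 7.2 (maximum likelihood at the worst teacher).** *Fix $\kappa,\epsilon>0$. Let $r\to\infty$, $d\ge2$ and*

$$n\sim\kappa\sqrt{\frac\pi2}\,\frac{(d-1)\,r\log r}{\log\log r}.$$

*With probability tending to one, the inputs have the following property.*

1. *If $\kappa<1$, then for some teacher of norm $r$ the data are linearly separable with conditional probability at least $1-\epsilon$. On that event the estimator does not exist.*
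2. *If $\kappa>1$, then for every teacher of norm $r$ the estimator exists and satisfies $\|\hat w-w\|\le\epsilon r$ with conditional probability at least $1-\epsilon$.*

*Proof.* We have $\gamma_*r\sim\kappa^{-1}\log\log r$ and $N=d(\log r)^{1+o(1)}$.

*Case $\kappa<1$.* Choose $\eta$ with $(1+\eta)\kappa<1$. Plant an empty slab of half-width $\gamma_*/(1+\eta)$ with normal $u$, as in Theorem 6.1, and take the teacher $ru$. The scores $t_i=ru^\top X_i$ have density at most $C/r$ and satisfy $|t_i|>L:=\gamma_*r/(1+\eta)$. The tangential parts of the vectors $y_iX_i$ form a standard Gaussian matrix $Y$, independent of scores and labels.

Put $\mathbf c_i=y_it_i-1$. A label disagrees with the sign of its score with probability at most $e^{-|t_i|}$. Hence

$$\mathbb E\|(G+\mathbf c)_-\|^2\le CN\int_L^\infty(1+t^2)e^{-t}dt=o(d).$$

By Lemma 7.1 the data are separable with probability tending to one. By Markov's inequality, the inputs have the asserted property under $P_U$ with probability tending to one. Theorem 4.1 transfers this to $P$.

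*Case $\kappa>1$.* We may decrease $\epsilon$, so choose $\epsilon\le1/4$ and $\eta$ with $1+\epsilon<(1-\eta)\kappa$. Fix inputs satisfying (21) and any teacher $w=ru$. Put

$$\|v\|_*^2=(u^\top v)^2/r^2+\|v-uu^\top v\|^2,\qquad\mathcal E=\{\|v\|_*\le\epsilon\}.$$

Each $w'\in w+\mathcal E$ has norm within $\epsilon r$ of $r$ and makes an angle $O(1/r)$ with $w$. By (2), $n\,v^\top H(w')v\asymp N\|v\|_*^2$. Therefore (21) gives, for some $c'>0$ and all large $r$,

$$d(\log r)^{c'}\|v\|_*^2\le n\,v^\top\widehat H(w')v\le d(\log r)^2\|v\|_*^2.$$

Let $R(v)$ be the log-likelihood ratio of $w+v$ against $w$, and let $\langle\cdot\rangle$ denote the uniform average over $\mathcal E$. The linear part of $R$ averages to zero, so $\langle R\rangle\ge-d(\log r)^2$. Since $\mathbb E_w[e^{R(v)}\mid X]=1$, we have $\langle e^R\rangle\le\log r$ outside conditional probability $1/\log r$.

Let $v_0$ maximize $R$ on $\mathcal E$, and put $\zeta=(\log r)^{-2}$. Restrict the average to $(1-\zeta)v_0+\zeta\mathcal E$. Concavity and Jensen's inequality give

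$$\langle e^R\rangle\ge\zeta^d\exp\bigl[(1-\zeta)R(v_0)+\zeta\langle R\rangle\bigr].$$

Hence $R(v_0)\le Cd\log\log r$. For $v$ on the boundary of $\mathcal E$, strong concavity now yields

$$R(v)\le2R(v/2)-\tfrac14\epsilon^2d(\log r)^{c'}<0=R(0).$$

The concave log-likelihood therefore attains its maximum inside $w+\mathcal E$. $\square$

## 8 Flat directions are hidden

For $u\in S^{d-1}$, let $\mathcal F_u$ consist of the functions (4) with direction $u$ and the tent $(1-r|u^\top x|)_+$, each divided by its mean. Define the *deficit*

$$D(u)=\sup_{f\in\mathcal F_u}\Bigl(1-\frac1n\sum_if(X_i)\Bigr)\le1.$$

Then $\widehat H(\rho u)\succeq(1-D(u))H(\rho u)$ for $r/2\le\rho\le r$. Also $D(u)=1$ whenever the slab $|u^\top x|<1/r$ is empty.

We show that deficits much larger than $\sqrt{rd/n}$ cannot persist along a path. A long path contains a Cantor set whose transition layers are nearly disjoint. Each point of that set pays separately for its deficit, while the entropy $d\log r$ of locating the set is gained only once.

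In this section $\operatorname{dist}(u,u')=r\|u-u'\|$. Fix a maximal 1-separated subset of the sphere, and call the closed unit balls around its points *cells*.

**Lemma 8.1 (one cell).** *Every cell $\mathcal C$ satisfies $\mathbb E\sup_{u\in\mathcal C}D(u)\le C\sqrt{rd/n}$.*

*Proof.* Since $D\le1$, we may assume $N\ge d$. Truncate at $K=\sqrt{N/d}$. This only lowers the empirical sums. By (13), it changes each mean by at most $\mathbb Ef_\xi^2/K\le C/(rK)$.

The indices with $u\in\mathcal C$ form a set of bounded diameter. Lemma 3.1 and the bound $\mathbb E|Z_{\xi_0}|\le C\sqrt N$ at one index give $\mathbb E\sup|Z_\xi|\le C\sqrt{Nd}$. Divide by (5). The same steps apply to the tent, whose mean is also of order $1/r$. $\square$

The *resampling chain* $\mathbf X^0,\mathbf X^1,\dots$ starts from a Gaussian sample. At each step it replaces each observation by a fresh one, independently with a fixed probability $\chi$.

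**Lemma 8.2 (no flat path).** *There are constants $C_2,r_0$ such that the following holds. Let $r\ge r_0$, $T\ge0$ and $x\ge d+\log(T+1)$, and fix $o\in S^{d-1}$. With probability at least $1-e^{-x}$, every finite sequence $(u_j,\tau_j)_{0\le j\le M}$ in $S^{d-1}\times\{0,\dots,T\}$ with*

$$\operatorname{dist}(u_j,u_{j+1})\le1,\qquad\operatorname{dist}(u_0,u_M)\ge\min\{\operatorname{dist}(u_0,o),\,8(\log r)^3\}\tag{22}$$

*has a term with $D(u_j;\mathbf X^{\tau_j})\le C_2\sqrt{rx/n}$.*

*Proof.* *Trees.* A tree of depth zero rooted at $u$ is the single point $u$. A tree of depth $j\ge1$ rooted at $u$ is the union of two trees of depth $j-1$, rooted at $u$ and at some $u'$ with

$$4\cdot8^{j-1}\le\operatorname{dist}(u,u')\le5\cdot8^{j-1}.$$

Its $2^j$ points lie within distance $8^j$ of the root. Its two halves are at least $2\cdot8^{j-1}$ apart.

A sequence with steps at most one that reaches distance $8^j$ from its start contains a tree of depth $j$ rooted there. Indeed, take for $u'$ the first term at distance at least $4\cdot8^{j-1}$. The sequence later reaches distance $8^{j-1}$ from $u'$, so induction applies to both roots.

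Given (22), let $J\ge0$ be largest with $8^J\le\min\{\operatorname{dist}(u_0,u_M),8(\log r)^3\}$, and put $J=0$ if there is none. We obtain a tree with $k=2^J$ points. Either its root is within distance $8^{J+1}$ of $o$, or $k\ge\log r$.

*Counting.* Record a cell and a time for each point of the tree, and call this list its pattern. In both cases the root cell has at most $e^{Cdk}$ possibilities. There are $2^{J-j}$ branchings of depth $j$. At each of them, the cell of $u'$ has at most $(C8^j)^d$ possibilities given the cell of $u$. Since $\sum_jj2^{-j}<\infty$, the number of patterns is at most $e^{Cdk}(T+1)^k\le e^{Ckx}$.

*Overlap.* Each $f\in\mathcal F_u$ is at most $Cr\,e^{-cr|u^\top X|}(1+(v^\top X)^2)$ for some unit $v$. Let $f\in\mathcal F_u$ and $f'\in\mathcal F_{u'}$, where $u,u'$ make an acute angle $\phi$. We claim that for any times $\tau,\tau'$,

$$\mathbb E\,f(X_1^\tau)f'(X_1^{\tau'})\le\frac{Cr}{1+\operatorname{dist}(u,u')}.\tag{23}$$

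If the observation was resampled between the two times, the expectation is one. Otherwise Cauchy–Schwarz and (13) bound it by $Cr$. Conditioning on the projection $z$ of the input onto the span of $u,u'$ also bounds it by

$$Cr^2\int_{\mathbb R^2}e^{-cr|u^\top z|-cr|u'^\top z|}(1+\|z\|^4)e^{-\|z\|^2/2}dz\le\frac C{\sin\phi}.$$

This proves (23).

Fix a pattern $(\mathcal C_l,\tau_l)_{l\le k}$, and choose any $f_l\in\bigcup_{u\in\mathcal C_l}\mathcal F_u$. For $r\ge r_0$ all angles involved are acute. Each point of the tree separates from $2^{j-1}$ others at depth $j$. Hence

$$\mathbb E\Bigl(\sum_lf_l(X_1^{\tau_l})\Bigr)^2\le Crk\sum_{j\ge0}2^j8^{-j}\le Crk.\tag{24}$$

*Concentration.* Put

$$S=\sum_l\sup_{u\in\mathcal C_l}D(u;\mathbf X^{\tau_l}).$$

This is a function of the $n$ independent trajectories $(X_i^\tau)_{\tau\le T}$. Let $S^{(i)}$ be its value when the $i$th trajectory is replaced by an independent copy $\tilde X_i$. Let the functions $f_l$ attain the suprema in $S$. They are nonnegative, so

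$$(S-S^{(i)})_+\le\frac1n\sum_lf_l(\tilde X_i^{\tau_l}).$$

By (24), the quantity $V=\sum_i\mathbb E[(S-S^{(i)})_+^2\mid\mathbf X^0,\dots,\mathbf X^T]$ is at most $Crk/n$.

The exponential Efron–Stein inequality [20, Corollary 3] states that $V\le v$ almost surely implies $\Pr\{S>\mathbb ES+t\}\le e^{-t^2/4v}$. Combine it with Lemma 8.1 and a union bound over patterns. For large $C_2$, all patterns of size $k$ satisfy $S\le C_2k\sqrt{rx/n}$ outside probability $e^{-2kx}$. Sum over $k=2^J$, and take the smallest of the $k$ terms of $S$. $\square$

An *algorithm* is a square-integrable $\mathbb R^d$-valued function $A$ of the sample and of an independent seed. The observations may carry labels, provided the pairs $(X_i,y_i)$ are independent and identically distributed. Its replace-one instability is

$$\varsigma^2=\frac1n\sum_i\mathbb E\|A-A^{(i)}\|^2,$$

where $A^{(i)}$ is computed after resampling observation $i$.

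**Theorem 8.3 (shattering and stable algorithms).** *Let $r\ge r_0$ and $n\ge d\ge2$.*

1. *With probability at least $1-e^{-d}$, every connected component of $\{u:D(u)>C\sqrt{rd/n}\}$ has Euclidean diameter at most $8(\log r)^3/r$.*
2. *For every algorithm and every $0<q\le1/2$,*

$$\Pr\left\{\|A\|\ge1,\ \ D\Bigl(\frac A{\|A\|}\Bigr)>C\sqrt{\frac{rd}n}+C_q\sqrt{\Bigl(\frac rn+r^3\varsigma^2\Bigr)\log\frac{en}d}\right\}\le q.\tag{25}$$

*Proof.* Any two points of a connected set are joined within it by a sequence with arbitrarily small steps. So part 1 is Lemma 8.2 with $T=0$ and $x=d$.

For part 2, put

$$\chi=\frac{q^2}{2(1+r^2n\varsigma^2)},\qquad T=\Bigl\lceil\chi^{-1}\log\frac{e^2n}d\Bigr\rceil,\qquad x=d+\lceil4T\log(2/q)\rceil.$$

Call a sample *successful* if $\|A\|\ge1$ and $D(A/\|A\|)>(2C_2+1)\sqrt{rx/n}$. It suffices to show that success has probability at most $q$. Suppose otherwise. Since $D\le1$, we then have $x<n/r$.

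Run the stationary resampling chain at times $-T,\dots,T$, resampling labels with their inputs and keeping the seed fixed. Call a step *good* if both of its ends are successful and the outputs differ by at most $1/r$.

*All steps are good with probability at least $(q/2)^{4T}$.* The resampling operator multiplies the Efron–Stein component of order $k$ by $(1-\chi)^k\ge0$. Both ends of a step are therefore successful with probability at least $q^2$. The same decomposition shows that consecutive outputs satisfy $\mathbb E\|A-A'\|^2\le\chi n\varsigma^2$. So a step is good with probability at least $q^2/2$.

Let $\mathcal K$ be the transition operator restricted to good steps. It is self-adjoint. Jensen's inequality for its spectral measure gives

$$\Pr\{\text{all steps good}\}=\langle1,\mathcal K^{2T}1\rangle\ge\langle1,\mathcal K1\rangle^{2T}\ge(q/2)^{4T}.\tag{26}$$

*All steps are good with probability at most $4e^{-x}$.* Let $u_\tau$ be the normalized output at time $\tau$, defined arbitrarily if the output is zero. Normalization does not increase distances between vectors of norm at least one. Good steps thus have $\operatorname{dist}(u_\tau,u_{\tau+1})\le1$. By time reversal, at the cost of a factor two we may also require

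$$\|u_T-u_0\|\ge\|u_{-T}-u_0\|.$$

Let $\mathcal I$ be the set of observations resampled at least once between times $-T$ and $0$. Then

$$\Pr\{|\mathcal I|\le n-x\}\le\binom nxe^{-\chi Tx}\le e^{-x}.$$

Condition on the seed, on $\mathcal I$ with $|\mathcal I|>n-x$, and on the sample at time $-T$. The point $o=u_{-T}$ is now fixed. The observations in $\mathcal I$ at times $0,\dots,T$ still form an ordinary resampling chain.

Apply Lemma 8.2 to that chain. Outside probability $e^{-x}$, if $u_0,\dots,u_T$ satisfy (22), then some $u_\tau$ has deficit at most $C_2\sqrt{2rx/n}$ on $\mathcal I$ at time $\tau$. The functions in $\mathcal F_u$ are nonnegative, so its deficit on the full sample is at most $C_2\sqrt{2rx/n}+x/n$. Time $\tau$ is then not successful.

Hence all steps are good with probability at most $4e^{-x}$. By the choice of $x$, this contradicts (26). $\square$

**Corollary 8.4 (logarithmic existence–algorithm gap).** *Let $n/d\to\infty$ with $\log(n/d)=o(d)$. If an algorithm satisfies $\varsigma^2(n/d)^3\log(n/d)\to0$, then*

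$$\Pr\Bigl\{\|A\|\ge1,\ \min_i|A^\top X_i|\ge C\frac dn\|A\|\Bigr\}\to0.$$

*This includes polynomials with $\mathbb E\|A\|^2=O(1)$ and degree $o\bigl(d^3/(n^2\log(n/d))\bigr)$. A convex program finds an empty slab of half-width $c_qd/n$ with probability at least $1-q$. The widest empty slab is larger by a factor of order $\log(n/d)$.*

*Proof.* Apply (25) with $r=cn/d$ and $c$ small, for each fixed $q$. The threshold is eventually below one, whereas an empty slab has deficit one. A polynomial of degree $k$ has $n\varsigma^2\le2k\,\mathbb E\|A\|^2$ by the Efron–Stein decomposition.

For the convex program, change signs so that each input has positive first coordinate, and let $Y$ hold the other coordinates. Put $\mathbf c_i=|X_{i1}|/\ell-1$. Then $\mathbb E\|(G+\mathbf c)_-\|^2\le Cn\ell$. For $\ell=c_qd/n$ with $c_q$ small, Lemma 7.1 shows that the constraints $\mathbf c+Yv\ge0$, $\|v\|\le1$ are feasible with probability at least $1-q$. The direction of $(1,\ell v)$ then has margin at least $\ell/2$. The last assertion is Theorem 6.1. $\square$

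The restriction to loss of curvature is necessary. If $n/d\to\infty$, then with probability tending to one at least $d$ inputs have $X_{i1}^2\ge\log(n/d)$. For $d\ge4$, choose $d-3$ of them. The unit vectors orthogonal to these inputs and to the first basis vector $e_1$ form a great circle, and along it

$$\frac{e_1^\top\widehat H(ru)e_1}{\alpha(r)}\ge\frac{\bar h(0)(d-3)\log(n/d)}N.$$

At $n\asymp rd$, excess curvature of order $\log r$ is therefore easy to find and is not shattered.

## 9 Relation to prior work

Table 1 compares each result with its nearest predecessor.

| Prior result | Result here | Difference |
|---|---|---|
| Sufficient shell condition with a covering logarithm [1] | Theorem 5.1, Corollary 5.2 | exact limit, matching lower bound and leading constant in every dimension |
| Uniform Hessian bounds near the teacher [2, 3] | Theorem 6.1 | two-sided global modulus at all radii |
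| Existence threshold of order $rd$ for a fixed teacher [2, 5] | Theorem 7.2 | sharp threshold for the worst teacher on the realized design |
| Erdős–Rényi laws on the line [8, 9] and bounds on exceptional projections [10, 11] | Theorems 4.1, 5.1 | sharp law for thin layers, uniformly in dimension |
| Overlap-gap arguments [15–18] | Theorem 8.3 | curvature bound without the logarithm, from a tree extracted from one path |

*Table 1: Nearest earlier results.*

The shell question and the suggestion that a logarithm is intrinsic, based on a two-dimensional kernel analogy, are due to Eriksson [1]. Chardon, Lerasle and Mourtada [2] prove a one-sided Hessian bound near the teacher under $n\gtrsim rd$. Theorem 6.1 shows that their neighborhood cannot be enlarged to a shell at that sample size. Mei, Bai and Montanari [4] prove uniform Hessian convergence for general losses, without sharp dependence on the radius. The recent norm-estimation rates [6] and Gaussian-design likelihood-ratio bounds [7] treat a teacher fixed before the inputs.

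Balancing a Cramér transform against the logarithm of the number of windows is the idea of Erdős and Rényi [8]. Deheuvels and Mason [9] developed it for empirical increments. Truncated second moments of a likelihood ratio are a standard tool, and Montanari and Zhou [11] use second moments to construct exceptional Gaussian projections. Here the estimate (16) keeps the method sharp for thin layers in every dimension. Lemmas 2.1–2.3 then identify the extremal form and its rate.

The empty-slab constraint is the spherical version of the $u$-function perceptron studied for binary weights in [14]. For the negative spherical perceptron, Montanari, Zhong and Zhou [13] found a logarithmic gap between existence and a linear program. Projections reachable by message passing are studied in [12]. Huang, Sellke and Sun have announced a stochastic-control description of Lipschitz algorithms for perceptron models.

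Overlap gaps originate with Gamarnik and Sudan [15] and were applied to low-degree polynomials in [16]. Forbidding tree-shaped configurations is due to Huang and Sellke [17]. The lower bound (26) along a reversible chain follows their argument in [18]. Section 8 adds the extraction of a Cantor tree from an arbitrary path, and an independent anchor $o$ to handle outputs that barely move.

## 10 Consistency checks

No step of the proofs relies on numerical computation. The constants admit the following independent checks for $p=1$.

1. Formula (11) gives $\Psi''(0)=1/2$. Directly, $\int F^2d\nu=3\int(\sigma')^2=1/2$.
2. Deleting a slab of score half-width $s/2$ costs entropy $s$ and leaves the fraction $2\sigma(-s/2)\sim2e^{-s/2}$ of the tangential curvature. The true extreme must be at least as small. The law gives $\lambda_-\sim e^{-1-s/2}$ as $s\to\infty$.
3. For large $d$, placing the $d-2$ inputs with largest $|X_{i1}|$ on the hyperplane contributes about $2\bar h(0)s=s/2$ to the relative curvature. The law gives $\lambda_+\sim s/2$ as $s\to\infty$.
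4. For $d=2$, a fixed slab of half-width $\gamma_*$ is empty with probability $n^{-1+o(1)}$. This agrees with the classical largest-spacing law.

## 11 Limitations and next theorem

Gaussianity enters through the rate function, rotational invariance and hypercontractivity. We make no claim for the spherical radius laws of [1]. The relative error in our upper bound is of order $\log\log r/\log r$, so the limiting constants may be a poor guide at moderate radii.

Theorem 7.2 concerns maximum likelihood and is not a minimax lower bound. Theorem 8.3 says nothing about algorithms that are sensitive to single observations, and the exponent $3$ in its diameter bound is not optimized.

The next problem is the exact constant for stable algorithms. Theorem 5.1 identifies the deepest curvature deficit that exists. Theorem 8.3 bounds the deepest one that can be found only up to a constant factor.
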